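# Approximating Invariant Functions with Geometric Vector Perceptrons: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric vector perceptrons are known to approximate rotation- and reflection-invariant functions, but existing arguments delegate the approximation itself to the universal approximation theorem. We give a one-page proof that quotes no approximation theorem. A softmax average of samples of the target is a ratio of two exponential sums. A geometric series removes the denominator, and each remaining exponential is replaced by sigmoids. The statement of Jing et al. (2021a) needs a correction, because its domain is not compact. We prove that its conclusion holds exactly for the uniformly continuous targets, and that it holds on compact subsets for all continuous targets.

## 1 Introduction

Many quantities attached to a collection of vectors in 3D are unchanged by rotations and reflections. The *geometric vector perceptron* (GVP) of Jing et al. (2021a) builds in this symmetry by passing the lengths of linear combinations of its inputs to a dense layer. Their main theorem says that such a layer, followed by a linear readout, can approximate every continuous invariant function.

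What does a proof require? The *geometric* part shows that the lengths determine the input up to symmetry. The *analytic* part shows that one hidden layer can recover the target from those lengths. Existing arguments join the two by writing the target exactly as a continuous function of the lengths and then quoting the theorem of Cybenko (1989).

Here we work with finitely many samples of the target and write down an approximation directly. The argument needs no coordinate frame, quotient space or extension theorem. It also avoids the theorems of Cybenko, Weierstrass and Stone. Its tools are convergent subsequences, a geometric series and Riemann sums.

The original statement is false as printed: it admits the unbounded target $1/\|\mathbf v_1\|$, while every sigmoidal network is bounded. We prove it, on the original domain and with the original architecture, for every target for which it is true.

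## 2 Related Work

The relevant work falls into three groups.

**Canonical frames.** Jing et al. (2021a) move the first three vectors into a standard position, recover all $3\nu-3$ remaining coordinates from $4\nu-6$ lengths, and apply Cybenko's theorem. The last step treats a function defined on a noncompact set as a continuous function on a closed cube, which is the source of the error above. Jing et al. (2021b) build on this argument to treat equivariant outputs.

**Separating invariants.** The shortest earlier route known to us avoids frames. Inner products determine a tuple of vectors up to an orthogonal map, a classical fact used by Villar et al. (2021). Dym and Gortler (2025) study lengths of linear combinations in the same role. Their Proposition 1.3 factors a continuous invariant function, on a compact set, through any continuous invariant map that separates orbits. The usual proof of such a factorization passes to the orbit space and applies the Tietze extension theorem. Universal approximation then finishes the argument. This is the closest work to ours, and our first step uses the same fact about inner products.

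**Universal approximation.** Cybenko (1989) uses the Hahn–Banach theorem, the Riesz representation theorem and Fourier analysis. Hornik et al. (1989) use Stone–Weierstrass, and Jones (1990) gives a constructive treatment. The recent elementary proofs of Monico (2024) and Sung (2026) use three and two hidden layers, respectively, whereas the GVP theorem allows one.

Our analytic ingredients are individually standard. Normalized kernel averages go back to Nadaraya (1964), Watson (1964) and Shepard (1968). That normalized Gaussians form a softmax of affine functions is familiar from classification (Bishop, 2006, §4.2). Inversion by a geometric series is the Neumann series. Passing from exponentials to sigmoids through one-dimensional approximation is also classical, with the density of exponential sums usually taken from Stone–Weierstrass (Diaconis and Shahshahani, 1984; see also Pinkus, 1999). Our contribution is to combine the softmax with the geometric series, which replaces both the factorization theorem and the density theorem.

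## 3 Methods

### 3.1 Geometric Vector Perceptrons

Let $\mathbf V\in\mathbb R^{\nu\times3}$ have rows $\mathbf v_1,\dots,\mathbf v_\nu$. A set or function is *invariant* if it is preserved by $\mathbf V\mapsto\mathbf V\mathbf U$ for every $\mathbf U\in O(3)$. Fix a sigmoidal nonlinearity as in Cybenko's theorem: $\sigma:\mathbb R\to\mathbb R$ is continuous, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$.

A GVP $G_s$ with vector inputs and scalar outputs, followed by a linear readout, computes

$$f(\mathbf V)=\mathbf w^TG_s(\mathbf V)=\mathbf w^T\sigma\big(\mathbf W_m\,y(\mathbf V)+\mathbf b\big),\tag{1}$$

where $y(\mathbf V)\in\mathbb R^h$ lists the Euclidean norms of the rows of $\mathbf W_h\mathbf V$. As in the original proof, the widths of both layers are free. We call $F$ *approximable on $D$* if for every $\epsilon>0$ some $f$ of the form (1) satisfies $|F-f|<\epsilon$ throughout $D$.

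**Theorem.** *Let $D\subset\mathbb R^{\nu\times3}$ be nonempty, bounded and invariant. An invariant function $F:D\to\mathbb R$ is approximable on $D$ if and only if it is uniformly continuous.*

For $\nu\ge3$ and $b>0$, the domain $\Omega^\nu$ of Jing et al. consists of those $\mathbf V$ with $\mathbf v_1,\mathbf v_2,\mathbf v_3$ linearly independent and $0<\|\mathbf v_i\|\le b$ for all $i$. They assert that every continuous invariant function is approximable on $\Omega^\nu$. The correct form is the following.

**Corollary.** *Let $F:\Omega^\nu\to\mathbb R$ be continuous and invariant.*

*(a) $F$ is approximable on all of $\Omega^\nu$ if and only if it is uniformly continuous.*

*(b) $F$ is approximable on every compact subset of $\Omega^\nu$, with $h=4\nu-6$.*

Both statements are proved in Appendix A.

### 3.2 Construction

We choose $\mathbf W_h$ so that $\mathbf y=y(\mathbf V)$ lists the distances among $\mathbf 0,\mathbf v_1,\dots,\mathbf v_\nu$. Given samples $\mathbf X_k\in D$ with $\mathbf z_k=y(\mathbf X_k)$, consider the Gaussian average

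$$\frac{\sum_kF(\mathbf X_k)\,e^{-t\|\mathbf y-\mathbf z_k\|^2}}{\sum_ke^{-t\|\mathbf y-\mathbf z_k\|^2}}.$$

The factor $e^{-t\|\mathbf y\|^2}$ cancels, leaving only exponentials of *affine* functions of $\mathbf y$. A product of such exponentials is again one. Expanding the reciprocal of the denominator as a geometric series therefore gives a sum of terms that each depend on one linear function of $\mathbf y$, as a hidden unit does.

## 4 Comparisons

**Earlier proofs.** Table 1 lists what each argument uses. A reader who grants the universal approximation theorem, as both earlier routes do, can stop after Step 2 of our proof, since the average is already continuous on all of $\mathbb R^h$. Steps 3 and 4 remove that citation too.

*Table 1: Ingredients of the three proofs.*

| Proof | Passing from $\mathbf V$ to lengths | Approximation |
|---|---|---|
| Canonical frames | Coordinate formulas, plus an extension to a cube (not supplied) | Quoted theorem |
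| Separating invariants | Inner products, orbit space, Tietze extension | Quoted theorem |
| This paper | Inner products, one subsequence argument | Finite average, geometric series, Riemann sum |

**Ablation studies.** Neither uniform continuity nor the freedom to choose $h$ can be dropped. For the first, even boundedness is no substitute: $\sin(1/\|\mathbf v_1\|)$ is bounded, continuous and invariant on $\Omega^\nu$, but it is not uniformly continuous and hence not approximable.

For the second, Algorithm 1 of Jing et al. (2021a) would set $h=\nu$, although their proof uses $4\nu-6$. Take $h=\nu=3$, $\Gamma=\frac{b^2}{2}I$ and $F(\mathbf V)=\|\mathbf V\mathbf V^T-\Gamma\|$, with the Frobenius norm. Symmetric $3\times3$ matrices form a six-dimensional space. So for any $\mathbf W_h$ there is a symmetric $S$ with $\|S\|=b^2/4$ such that $\mathbf W_hS\mathbf W_h^T$ has zero diagonal. The inputs $\Gamma^{1/2}$ and $(\Gamma+S)^{1/2}$ lie in $\Omega^3$ and give the same $y$, yet their values of $F$ differ by $b^2/4$.

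## 5 Conclusion

The approximation property of GVPs follows from a weighted average, a geometric series and a one-dimensional Riemann sum. The argument needs no linear independence of the inputs, and it identifies exactly which targets can be approximated. We have not tried to minimize the number of hidden units.

## A Proofs

### A.1 Approximation on Bounded Invariant Sets

**Theorem.** *Let $D\subset\mathbb R^{\nu\times3}$ be nonempty, bounded and invariant. An invariant function $F:D\to\mathbb R$ is approximable on $D$ if and only if it is uniformly continuous.*

*Proof.* Every $f$ of the form (1) is continuous on $\mathbb R^{\nu\times3}$, hence uniformly continuous on $D$. Uniform limits inherit this property, which proves necessity.

Conversely, let $F$ be uniformly continuous and fix $\epsilon>0$. Since $D$ is bounded, $|F|\le M$ for some $M$. Put $\mathbf v_0=\mathbf 0$ and choose $\mathbf W_h$ so that

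$$y(\mathbf V)=\big(\|\mathbf v_i-\mathbf v_j\|\big)_{0\le i<j\le\nu}.$$

**Step 1: Close lengths give close values.** We claim that there is $\delta>0$ such that, for $\mathbf V,\mathbf V'\in D$,

$$\|y(\mathbf V)-y(\mathbf V')\|<2\delta\quad\Longrightarrow\quad|F(\mathbf V)-F(\mathbf V')|<\epsilon.\tag{2}$$

Otherwise there are $\mathbf V_n,\mathbf V_n'\in D$ with $y(\mathbf V_n)-y(\mathbf V_n')\to0$ and $|F(\mathbf V_n)-F(\mathbf V_n')|\ge\epsilon$. Along a subsequence they converge to some $\mathbf V,\mathbf V'\in\mathbb R^{\nu\times3}$ with $y(\mathbf V)=y(\mathbf V')$. The identity

$$2\,\mathbf v_i\cdot\mathbf v_j=\|\mathbf v_i\|^2+\|\mathbf v_j\|^2-\|\mathbf v_i-\mathbf v_j\|^2$$

shows that the two tuples have the same inner products, so $\|\sum a_i\mathbf v_i\|=\|\sum a_i\mathbf v_i'\|$ for all real $a_i$. Thus $\sum a_i\mathbf v_i\mapsto\sum a_i\mathbf v_i'$ is a well-defined linear isometry between their spans. Extending it by any isometry between the orthogonal complements gives $\mathbf U\in O(3)$ with $\mathbf V'=\mathbf V\mathbf U$. Then $\mathbf V_n\mathbf U-\mathbf V_n'\to0$, and invariance and uniform continuity give

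$$F(\mathbf V_n)-F(\mathbf V_n')=F(\mathbf V_n\mathbf U)-F(\mathbf V_n')\to0,$$

a contradiction.

**Step 2: Average.** As $y(D)$ is bounded, there are $\mathbf X_1,\dots,\mathbf X_N\in D$ such that every point of $y(D)$ lies within $\delta$ of some $\mathbf z_k=y(\mathbf X_k)$. For $t>0$ define

$$q_k(\mathbf y)=e^{t(2\mathbf z_k\cdot\mathbf y-\|\mathbf z_k\|^2)}=e^{t\|\mathbf y\|^2}e^{-t\|\mathbf y-\mathbf z_k\|^2},\qquad P=\sum_kF(\mathbf X_k)\,q_k,\qquad Q=\sum_kq_k.$$

Let $\mathbf V\in D$ and evaluate at $\mathbf y=y(\mathbf V)$. If $\|\mathbf y-\mathbf z_k\|<2\delta$, then $|F(\mathbf V)-F(\mathbf X_k)|<\epsilon$ by (2). For every other $k$, comparison with a sample within $\delta$ of $\mathbf y$ gives $q_k/Q\le e^{-4t\delta^2}/e^{-t\delta^2}$. Therefore

$$\Big|F(\mathbf V)-\frac PQ\Big|\le\sum_k|F(\mathbf V)-F(\mathbf X_k)|\,\frac{q_k}{Q}\le\epsilon+2MNe^{-3t\delta^2}.$$

Fix $t$ so that the right side is less than $2\epsilon$.

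**Step 3: Remove the denominator.** On the bounded set $y(D)$ we have $0<c\le Q\le C$ for some constants $c,C$. Set

$$E=\frac PC\sum_{j=0}^{L-1}\Big(1-\frac QC\Big)^j=\frac PQ-\frac PQ\Big(1-\frac QC\Big)^L.$$

Since $|P/Q|\le M$, we can fix $L$ so that $|E-P/Q|\le M(1-c/C)^L<\epsilon$ on $y(D)$. The first expression for $E$ is a polynomial in the $q_k$. Multiplying it out gives a finite sum

$$E(\mathbf y)=\sum_r\alpha_r\,e^{\mathbf a_r\cdot\mathbf y},\qquad\alpha_r\in\mathbb R,\quad\mathbf a_r\in\mathbb R^h.$$

**Step 4: Replace exponentials by sigmoids.** Choose $R>0$ with $|\mathbf a_r\cdot\mathbf y|\le R$ for all $r$ and all $\mathbf y\in y(D)$. Let $H$ be the indicator function of $(0,\infty)$. For $|x|\le R$,

$$e^x=e^{-R}+\int_{-R}^{R}H(x-s)\,e^s\,ds.$$

Replacing $H(x-s)$ by $\sigma(\lambda(x-s))$ changes the integral by at most

$$e^R\int_{-2R}^{2R}|\sigma(\lambda u)-H(u)|\,du.$$

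This tends to $0$ as $\lambda\to\infty$, because the integrand is uniformly bounded and tends to $0$ uniformly outside each neighborhood of $0$. For fixed $\lambda$, the function $\sigma(\lambda(x-s))e^s$ is uniformly continuous on $[-R,R]^2$, so its Riemann sums in $s$ converge uniformly in $x$. The constant $e^{-R}$ is a multiple of any nonzero value $\sigma(\beta)$. Hence $e^x$ is a uniform limit on $[-R,R]$ of finite sums $\sum_iw_i\,\sigma(\lambda_ix+\beta_i)$.

Substitute a sufficiently accurate such sum for each exponential in $E$, with $x=\mathbf a_r\cdot y(\mathbf V)$. The result is a function $f$ of the form (1) with $|f-E\circ y|<\epsilon$ on $D$. Altogether $|F-f|<4\epsilon$ on $D$, and $\epsilon$ was arbitrary. ∎

### A.2 The Original Domain

*Proof of the Corollary.* Part (a) is the theorem with $D=\Omega^\nu$. For (b), let $K\subset\Omega^\nu$ be compact and nonempty. The set $D=\{\mathbf V\mathbf U:\mathbf V\in K,\ \mathbf U\in O(3)\}$ is a compact invariant subset of $\Omega^\nu$. Thus $F$ is uniformly continuous on $D$, and the theorem applies.

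To obtain $h=4\nu-6$, keep only the entries of $y$ with $i\le3$. The choice of entries mattered only in finding $\mathbf U$ in Step 1, where the limits $\mathbf V,\mathbf V'$ now lie in $D\subset\Omega^\nu$. The retained entries give $\mathbf v_i\cdot\mathbf v_j=\mathbf v_i'\cdot\mathbf v_j'$ for $i\le3$ and all $j$. As before, some $\mathbf U\in O(3)$ satisfies $\mathbf v_i'=\mathbf v_i\mathbf U$ for $i\le3$. Each $\mathbf v_j'-\mathbf v_j\mathbf U$ is then orthogonal to the basis $\mathbf v_1',\mathbf v_2',\mathbf v_3'$, so $\mathbf V'=\mathbf V\mathbf U$. ∎

The proof also covers GVPs with scalar inputs $\mathbf s\in\mathbb R^n$: take a bounded invariant $D\subset\mathbb R^n\times\mathbb R^{\nu\times3}$ and replace $y(\mathbf V)$ by $(y(\mathbf V),\mathbf s)$ throughout.
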